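# Optimal nonlinear income tax and nonlinear pricing with income effects: which types can be bunched

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies bunching in the Mirrlees model with finitely many types, additively separable preferences, a concave utility of consumption and convex information rents. Fix unequal social weights that do not rise with skill, and bounds on the marginal utility of consumption. A group of types is then bunched at a given income, for some utility function within the bounds, if and only if an explicit system of linear inequalities in three unknowns has a solution. Equal bounds give the condition of Simula (2010), which assumes away income effects. Suppose next that the disutility of labour is isoelastic, that skills lie on a geometric grid and that social weights meet a convexity condition. For a class of distributions including the discretized lognormal, Pareto, gamma and Weibull, every bunch must then contain the lowest type, whatever the utility of consumption. With fixed weights, one closed-form inequality is in that case necessary and sufficient for full separation under all utilities of consumption. The first two results extend to nonlinear pricing.

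**Keywords** Optimal tax · Income effects · Bunching · Nonlinear pricing · Adverse selection

**JEL Classification** D82 · D86 · H21 · H31

## 1. Introduction

This article asks which workers receive the same bundle in the optimal income tax model of Mirrlees (1971), when there are finitely many skill levels and labour supply is subject to income effects. The answer determines where the first-order conditions can be solved type by type and where they must be pooled.

The exact conditions for bunching in the literature rest on quasilinear preferences. For utility linear in leisure, Lollivier and Rochet (1983) locate bunching in a continuum, and Weymark (1986a,b) gives a necessary and sufficient condition for its absence in a finite population. That case is studied further by Ebert (1992), Boadway et al. (2000) and Boone and Bovenberg (2007). For utility linear in consumption, Simula (2010, Propositions 3–5) characterizes bunching and separation in terms of the primitives. Simula and Trannoy (2023) obtain conditions ruling out bunching under rank-dependent objectives. With general preferences, Guesnerie and Seade (1982) and Hellwig (2007) identify the binding incentive constraints and sign the distortions, but give no such test.

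Quasilinearity makes the reduced-form objective a sum of terms, each involving a single type. This is also the starting point of the ironing methods of Myerson (1981), Nöldeke and Samuelson (2007) and Toikka (2011), and of their recent extensions by Tokarski (2026) and Augias (2026). With income effects, the distortion imposed on one type depends on the marginal utilities of all the others, and these depend on the allocation to be found.

The main result, Proposition 1, removes this circularity for separable preferences and fixed social weights. Suppose that the marginal utility of consumption lies between two given bounds. The proposition describes exactly the groups of types, the incomes and the marginal tax rates that can arise at an optimum. The test is a linear system in three unknowns, however many types there are, and each solution is realized by a smooth concave utility function. Simula's characterization is the case of equal bounds. The test concerns the whole class of utility functions within the bounds. It is not a closed-form solution for one given nonlinear utility function.

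The remaining results assume an isoelastic disutility of labour. Proposition 2 lists all the possible sizes of the lowest bunch and shows that income effects never shrink it. Proposition 3 gives conditions on a geometric skill grid, its distribution and the social weights under which no other bunch can occur. It applies to every concave utility of consumption and allows concave social welfare functions. Under the same conditions and fixed weights, Proposition 4 reduces full separation for all utilities of consumption to one inequality.

Section 2 presents the model and Section 3 the general characterization. Section 4 locates bunching. Section 5 turns to nonlinear pricing and Section 6 concludes. The proofs are in the Appendix.

## 2. The model

There are $I\ge2$ types, with productivities $0<\theta_1<\dots<\theta_I$ and masses $n_i>0$. Write $N_k=\sum_{j\le k}n_j$; empty sums are zero. With consumption $x_i$ and gross income $z_i\ge0$, type $i$ obtains
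$$U_i=u(x_i)-c_i(z_i),\qquad c_i(z):=v(z/\theta_i).$$
The function $u$ is *admissible* if it is $\mathcal C^1$ and concave on an open interval, with $u'>0$. For $0<\underline\gamma\le\bar\gamma<\infty$, let $\mathcal U(\underline\gamma,\bar\gamma)$ be the set of admissible functions on $\mathbb R$ with $\underline\gamma\le u'\le\bar\gamma$.

The disutility of labour $v$ is $\mathcal C^1$ on $\mathbb R_+$ and $\mathcal C^2$ on $\mathbb R_{++}$. It satisfies $v(0)=0$, $v'\ge0$, $v''>0$ and $v'(\infty)=\infty$, and $\ell^2v''(\ell)$ is nondecreasing. The last condition is weaker than Simula's $v'''>0$ and holds for every isoelastic $v$. It makes the *rent*
$$R_i(z):=c_i(z)-c_{i+1}(z),\qquad i<I,$$
convex. The rent is also strictly increasing.

An allocation is *feasible* if
$$U_i\ge u(x_j)-c_i(z_j)\ \text{ for all } i,j,\qquad\qquad \sum_i n_i(z_i-x_i)\ge0. \tag{1}$$
We use the usual consequences of single crossing. The constraints between adjacent types imply all the incentive constraints. They force $z$ to lie in $\mathcal Z:=\{0\le z_1\le\dots\le z_I\}$, they make $x_i$ and $U_i$ nondecreasing, and they give equal consumption to types with equal income. An allocation with $z\in\mathcal Z$ is a *simple monotonic chain to the left* (SMCL) if
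$$U_{i+1}=U_i+R_i(z_i),\qquad i<I.$$
Every SMCL is incentive compatible.

**Problem 1** (*Optimal income tax*) Choose a feasible allocation to maximize $W=\sum_i n_i\omega_i\Phi(U_i)$.

Here $\omega_1\ge\dots\ge\omega_I\ge0$ and $\omega_1>0$. The function $\Phi$ is $\mathcal C^1$ and concave on an open interval, with $\Phi'>0$. To give the government a reason to redistribute, we assume that the $\omega_i$ are not all equal, or that $u$ or $\Phi$ is strictly concave. We speak of *fixed weights* when $\Phi(U)=U$ and the $\omega_i$ are not all equal. Simula's model has fixed weights, $n_i=1$ and $u(x)=\gamma x$.

An *income class* is the set of all types earning a given income. It is an interval $\{a,\dots,b\}$, and is a *bunch* if $a<b$. An allocation without bunches is *fully separating*. Statements about every admissible $u$ refer to any optimum that exists. Whenever we construct a utility function, we also show that its optimum exists.

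## 3. The optimal allocation

### 3.1. The reduced form

At an incentive-compatible allocation, define
$$g_i=\omega_i\Phi'(U_i),\quad \lambda_i=n_ig_i,\quad \Lambda_k=\sum_{j\le k}\lambda_j,\quad \eta=\frac{\Lambda_I}{\sum_j n_j/u'(x_j)},$$
$$q_i=\frac{\eta}{u'(x_i)},\quad Q_k=\sum_{j\le k}n_jq_j,\quad \beta_k=\Lambda_k-Q_k .$$
Thus $\eta$ is the social value of revenue, and $q_i$ is the social cost of giving one unit of utility to a person of type $i$. The numbers $\beta_k$ generalize Simula's net cumulative social weights.

By construction $\beta_0=\beta_I=0$, and we omit terms multiplied by $\beta_I$. Since $g_i$ is nonincreasing and $q_i$ is nondecreasing,
$$\beta_k\ge0,\quad\text{and if }\beta_k=0\text{ for some }0<k<I,\text{ then all the }g_i\text{ and }q_i\text{ are equal}. \tag{2}$$
Holding $\eta$, $q$ and $\beta$ fixed, define the strictly concave functions
$$V_i(y)=n_i[\eta y-q_ic_i(y)]-\beta_iR_i(y),\qquad V(z)=\sum_iV_i(z_i).$$

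**Lemma 1** *(i) Every optimum is a budget-balanced SMCL whose income vector maximizes the associated function $V$ on $\mathcal Z$. (ii) With fixed weights, an allocation with these properties is the unique optimum.*

Because $n_iq_i+\beta_i=\lambda_i+\beta_{i-1}$, the sums of the derivatives telescope:
$$\Psi_k(y):=\sum_{j\le k}V_j'(y)=\eta N_k-\sum_{j\le k}\lambda_jc_j'(y)+(\Lambda_k-Q_k)\,c_{k+1}'(y). \tag{3}$$

**Lemma 2** *Let $0\le k_0<k_1\le I$, and let $(z_j)_{k_0<j\le k_1}$ be the unique maximizer of $\sum_{k_0<j\le k_1}V_j(z_j)$ among nonnegative nondecreasing vectors. For $y\ge0$, the largest minimizer of $k\mapsto\Psi_k(y)$ on $\{k_0,\dots,k_1\}$ is $k_0+\#\{j:z_j\le y\}$. For $y>0$, the smallest is $k_0+\#\{j:z_j<y\}$.*

Both lemmas are standard in substance and are proved for completeness. The first goes back to Guesnerie and Seade (1982). The second is a finite version of the argument of Nöldeke and Samuelson (2007).

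The implicit marginal tax rate of type $i$ is $T_i'=1-c_i'(z_i)/u'(x_i)$. If $i<I$ is alone at a positive income and $\beta_i>0$, the condition $V_i'(z_i)=0$ reads
$$\frac{R_i'(z_i)}{u'(x_i)\,T_i'}=\frac{n_iq_i}{\beta_i}.$$
The left side is Simula's Spence–Mirrlees wedge. The right side is now endogenous.

### 3.2. Optimal allocations and bunching

Assume fixed weights, so that $\lambda_i=n_i\omega_i$ is a primitive. Then (3) depends on the utility of consumption only through $\eta$ and the single number $Q_k$.

As a function of $N_k$, $Q_k$ is convex, runs from $0$ to $\Lambda_I$, and has slopes between $\eta/\bar\gamma$ and $\eta/\underline\gamma$. Along an income class it follows a line $qN_k-K$. It therefore lies above
$$\widehat Q_k:=\max\Big\{\frac{\eta N_k}{\bar\gamma},\ \ qN_k-K,\ \ \Lambda_I-\frac{\eta(N_I-N_k)}{\underline\gamma}\Big\}. \tag{4}$$
Let $\widehat\Psi_k(y)$ be the right side of (3) with $\widehat Q_k$ in place of $Q_k$, the last term being omitted for $k=I$. It involves only the primitives and the three numbers $(\eta,q,K)$. The main result is that this bound loses no information.

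**Proposition 1** *Assume fixed weights. Let $1\le a\le b\le I$ and $y\ge0$, with $a=1$ if $y=0$. There is a function $u\in\mathcal U(\underline\gamma,\bar\gamma)$ at whose optimum the types earning $y$ are exactly $a,\dots,b$ if and only if some $(\eta,q,K)$ satisfies:*

*(A) $\eta>0$ and $\eta/\bar\gamma\le q\le\eta/\underline\gamma$;*

*(B) $\widehat Q_0=0$, $\widehat Q_I=\Lambda_I$, and $\widehat Q_k=qN_k-K$ for $k=a-1$ and $k=b$;*

*(C) $b$ is the largest minimizer of $k\mapsto\widehat\Psi_k(y)$ on $\{0,\dots,I\}$ and, if $y>0$, $a-1$ is the smallest.*

*The values of $u'(x_a)$ that can arise in this way are exactly the values of $\eta/q$ at the solutions. Each solution is realized by a $\mathcal C^\infty$ function $u$, whose optimum is unique.*

The conditions are also necessary for any admissible $u$ whose marginal utilities at the optimal consumption levels lie in $[\underline\gamma,\bar\gamma]$. This covers, for example, logarithmic utility.

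Conditions (A)–(C) form a system of $O(I)$ linear equalities and inequalities, some strict. Indeed, under (B), $\widehat\Psi_k$ is affine in $(\eta,q,K)$ for $a-1\le k\le b$. For other $k$ it is a minimum of at most three affine functions, and (C) only bounds it from below. The system also gives the exact range of marginal tax rates in the class, since $T_j'=1-q\,c_j'(y)/\eta$.

The difficult direction is sufficiency. The marginal utilities suggested by (4) may differ between types who have the same consumption, so they need not come from a differentiable function. The proof corrects them by a fixed-point argument that leaves the given class intact. Recovering primitives from optimality conditions is the idea of the inverse-optimum literature, such as Bourguignon and Spadaro (2012). There a whole tax schedule is given and the social weights are inferred. Here one income class is given, and both the rest of the allocation and $u$ must be constructed.

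### 3.3. Two special cases

Let $\bar g=\Lambda_I/N_I$. If $\underline\gamma=\bar\gamma=\gamma$, then (A) and (B) force $q=\bar g$, $K=0$ and $\eta=\gamma\bar g$. With $n_i=1$ and $\bar g=1$, $\widehat\Psi_k$ is the sum of the first $k$ partial derivatives of Simula's reduced-form objective. Condition (C) then yields the pooled first-order conditions of his Proposition 3. It gives each type its own positive income exactly when the roots of the $V_i'$ are positive and strictly increasing, which is the content of his Propositions 4 and 5.

Next let $v$ be *isoelastic*: $v(\ell)=\ell^\sigma/\sigma$ with $\sigma>1$. Put $\kappa_i=\theta_i^{-\sigma}$, so that $c_i'(y)=y^{\sigma-1}\kappa_i$. Since $V_i'(0)>0$, all optimal incomes are positive. After division of $\widehat\Psi_k$ by $y^{\sigma-1}$, the income $y$ appears only through $\varphi=\eta y^{1-\sigma}$, which can take any positive value. This gives the following.

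**Corollary 1** *With fixed weights and isoelastic $v$, whether $\{a,\dots,b\}$ is a bunch for some $u\in\mathcal U(\underline\gamma,\bar\gamma)$ is decided by one linear system in $(\varphi,\eta,q,K)$. The answer depends on the bounds only through $\bar\gamma/\underline\gamma$.*

## 4. The location of bunching

Throughout this section $v$ is isoelastic. As usual, the top type is never bunched. If $\{a,\dots,I\}$ were a bunch at $y>0$, Lemma 2 would give $V_I'(y)\le0\le V_a'(y)$. The first inequality says that $\eta\le q_Ic_I'(y)$. Since $q_a=q_I$ and $c_a'(y)>c_I'(y)$, it contradicts the second.

### 4.1. Bunching at the bottom

With fixed weights, define
$$\bar\kappa=\frac1{N_I}\sum_j\lambda_j\kappa_j,\qquad H_k(q)=\frac1{N_k}\sum_{j\le k}\lambda_j(\kappa_j-\kappa_{k+1})+q\kappa_{k+1},\quad 1\le k<I.$$
Let $M(q)=\max_kH_k(q)$, and let $b(q)$ be the largest maximizer. The slopes $\kappa_{k+1}$ decrease with $k$, so $b(q)$ is nonincreasing.

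**Proposition 2** *Assume fixed weights and isoelastic $v$. The set $\{1,\dots,b\}$ is the lowest income class at an optimum for some admissible $u$ if and only if $b=b(q)$ for some $q\in(0,\bar g]$ with $M(q)>\bar\kappa$. For linear $u$, $b=b(\bar g)$. For every admissible $u$, $b\ge b(\bar g)$.*

Income effects can also create bunches in the interior, and Proposition 1 says how strong they must be.

**Example** Let $I=4$, $n_i=1$, $\omega=(4,3,2,1)$, $\sigma=2$ and $\kappa=(8,4,3,1)$. Then *bunching occurs for some $u\in\mathcal U(\underline\gamma,\bar\gamma)$ if and only if $\bar\gamma/\underline\gamma\ge17/11$.*

To see this, note that $H_1=16+4q$, $H_2=23/2+3q$ and $H_3=41/3+q$. Hence $b(q)=1$, and the only possible bunch is $\{2,3\}$. Put $p=q-K$. Condition (B) gives
$$\eta/\bar\gamma\le p\le q\le10-p-2q\le\eta/\underline\gamma,$$
and the values of $\widehat\Psi_k/y$ for $k=0,\dots,4$ are
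$$0,\quad \varphi-16-4p,\quad 2\varphi-23-3p-3q,\quad 3\varphi-41-p-2q,\quad 4\varphi-51.$$
The requirement $\widehat\Psi_1=\widehat\Psi_3\le\widehat\Psi_2$ implies $p+4q\le11$. Thus $\eta/\bar\gamma\le p\le11/5$ and $\eta/\underline\gamma\ge(9-p)/2\ge17/5$. Conversely, if $\bar\gamma/\underline\gamma\ge17/11$, then $p=q=\eta/\bar\gamma=11/5$ and $\varphi=57/5$ solve the system.

### 4.2. Bunching in the interior

Suppose now that the grid is geometric: $\theta_i=\theta_1r^{i-1}$ with $r>1$. Put $m_i=n_{i-1}/n_i$, and consider two conditions.

**(D)** For $3\le i\le I-1$, $\ r^\sigma(m_{i+1}-m_i)\ge\max\{0,\ m_i-m_{i-1}\}$.

**(W)** $\Phi'$ is convex, and the linear interpolation of the points $(\theta_i^\sigma,\omega_i)$, $2\le i\le I$, is convex.

Condition (W) allows equal weights, maximin weights and negative powers of $\theta_i$. These may be combined with a linear, isoelastic or exponential $\Phi$.

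**Proposition 3** *Let $v$ be isoelastic and the grid geometric, and assume (D) and (W). For every admissible $u$, every bunch at an optimum contains type 1.*

Condition (D) is sufficient; we do not claim that it is necessary. It is easy to verify when the masses are proportional to a density of log-skill.

**Lemma 3** *On a geometric grid, let $n_i$ be proportional to $f(\log\theta_i)$, where $f>0$ is $\mathcal C^2$. If $\chi:=-(\log f)''$ is nonnegative and $e^{\sigma s}\chi(s)$ is nondecreasing on $[\log\theta_1,\log\theta_I]$, then (D) holds.*

The lemma covers the following skill distributions, for every grid step and every truncation:

- the Pareto, for which $\chi=0$;
- the lognormal, for which $\chi$ is constant;
- the gamma and the Weibull, for which $\chi$ is a positive multiple of $e^{cs}$ with $c>0$;
- the generalized beta of the second kind, with density proportional to $\theta^{\alpha p-1}(1+(\theta/\bar\theta)^\alpha)^{-p-p'}$, provided $0<\alpha\le\sigma$. Here $(\log\chi)'\ge-\alpha$. This family has Pareto tails of every index.

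In these economies, and under (W), the type-by-type first-order conditions hold everywhere above the lowest income class, however strong the income effects.

### 4.3. Separating optimum allocations

Propositions 2 and 3 together describe every bunching pattern that can occur under (D), (W) and fixed weights. In particular they give a test for full separation. Let
$$q_0=\max\Big\{0,\ \frac{\bar\kappa-\omega_1(\kappa_1-\kappa_2)}{\kappa_2}\Big\}.$$

**Proposition 4** *Assume $I\ge3$, fixed weights and the hypotheses of Proposition 3. The optimum is fully separating for every admissible $u$ if and only if*
$$(\Lambda_2-q_0N_2)(\kappa_2-\kappa_3)\le n_2\,\omega_1(\kappa_1-\kappa_2). \tag{5}$$

Apart from the three lowest types, the population enters (5) only through the weighted mean $\bar\kappa$.

## 5. Extension to nonlinear pricing

A principal buys a quantity $z_i$ from an agent of type $i$ and pays $x_i$. The agent has the preferences of Section 2 and may therefore be averse to income risk. The principal values output by a concave $\mathcal C^1$ function $h$ on $\mathbb R_+$, with $h'>0$.

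**Problem 2** (*Optimal pricing*) Maximize $\Pi=\sum_in_i[h(z_i)-x_i]$ subject to the incentive constraints in (1) and to $U_i\ge0$ for all $i$.

**Proposition 5** *Proposition 1 holds for Problem 2 with $\lambda=(1,0,\dots,0)$ and with the first term $\eta N_k$ of (3) replaced by $\eta h'(y)N_k$. If $v$ is isoelastic, the grid is geometric and (D) holds, then for every admissible $u$, every bunch in an optimal menu contains type 1.*

## 6. Conclusion

With separable preferences and fixed weights, the influence of the rest of the population on an income class is summarized by one convex sequence, and only the lower envelope of that sequence matters. This turns the condition for bunching without income effects into an exact linear test for any bounded range of marginal utilities. With isoelastic disutility, a geometric grid and conditions (D) and (W), bunching is confined to the bottom for every concave utility of consumption. Nonseparable preferences, and comparative statics with respect to skills under income effects, are not treated here.

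## Appendix

**Proof of Lemma 1** (i) Write $w_i=u(x_i)$ and $C=u^{-1}$, so that $C'(w_i)=q_i/\eta$. If the budget were slack, a small common increase in the $w_i$ would be feasible and would raise welfare.

Suppose that $U_{k+1}>U_k+R_k(z_k)$ for some $k$. Raise $w_1,\dots,w_k$ by $\varepsilon/Q_k$. Lower the other $w_j$ by the common amount that restores the budget, which is $\varepsilon/(Q_I-Q_k)+o(\varepsilon)$. For small $\varepsilon>0$ all adjacent constraints still hold, and welfare changes by
$$\varepsilon\Big[\frac{\Lambda_k}{Q_k}-\frac{\Lambda_I-\Lambda_k}{Q_I-Q_k}\Big]+o(\varepsilon).$$
As $Q_I=\Lambda_I$, the bracket is positive if $\beta_k>0$. Hence $\beta_k=0$, and by (2) both $g_i$ and $q_i$ are constant. But the slack constraint implies $x_{k+1}>x_k$ and $U_{k+1}>U_k$. This is impossible if the $\omega_i$ are unequal, or if $u$ or $\Phi$ is strictly concave. So the optimum is a SMCL.

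Parametrize SMCLs by $(U_1,z)$, with $U_i=U_1+\sum_{j<i}R_j(z_j)$ and $x_i=C(U_i+c_i(z_i))$. At the optimum, the function $W+\eta\sum_in_i(z_i-x_i)$ has derivative $\Lambda_I-Q_I=0$ in $U_1$ and derivative $V_i'(z_i)$ in $z_i$. Move $z$ towards any $z'\in\mathcal Z$, adjusting $U_1$ to balance the budget. This is possible because revenue has a negative derivative in $U_1$. Optimality gives $\sum_iV_i'(z_i)(z_i'-z_i)\le0$. Since $V$ is concave, $z$ maximizes it.

(ii) Let $(x',z')$ be incentive compatible, with utilities $U_i'$. Concavity gives $q_iu(x_i')\le q_iu(x_i)+\eta(x_i'-x_i)$. Put $\Gamma=\sum_in_i[q_iu(x_i)-\eta x_i]$. Using $\lambda_i=n_iq_i+\beta_i-\beta_{i-1}$, $\beta_i\ge0$ and $U_{i+1}'-U_i'\ge R_i(z_i')$, we get
$$\sum_i\lambda_iU_i'=\sum_in_iq_iU_i'-\sum_{i<I}\beta_i(U_{i+1}'-U_i')\le\Gamma+\eta\sum_in_i(x_i'-z_i')+V(z'). \tag{A.1}$$
Equality holds at $(x,z)$. If $(x',z')$ is feasible, the right side is at most $\Gamma+V(z)$, so $(x,z)$ is optimal. Any other optimum has $z'=z$ by strict concavity of $V$. By (i) it is a budget-balanced SMCL, and so it coincides with $(x,z)$. □

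**Proof of Lemma 2** The maximizer exists and is unique because each $V_j$ is strictly concave and tends to $-\infty$. Consider a maximal block of types with a common income $\zeta$. The incomes of any final segment of the block can be raised, so the sum of $V_j'(\zeta)$ over that segment is at most zero. If $\zeta>0$, the incomes of any initial segment can be lowered, so the sum over that segment is at least zero.

Let $k^-=k_0+\#\{j:z_j<y\}$ and $k^+=k_0+\#\{j:z_j\le y\}$. If $k>k^+$, the types $k^++1,\dots,k$ form whole blocks and an initial segment, all with incomes above $y$. Thus
$$\Psi_k(y)-\Psi_{k^+}(y)=\sum_{k^+<j\le k}V_j'(y)>\sum_{k^+<j\le k}V_j'(z_j)\ge0.$$
If $k<k^-$, the types $k+1,\dots,k^-$ form a final segment and whole blocks, all with incomes below $y$. In the same way, $\Psi_{k^-}(y)<\Psi_k(y)$. Finally, for $k^-\le k\le k^+$, the inequalities for the block at $y$ give $\Psi_k(y)\ge\Psi_{k^+}(y)$ and, if $y>0$, $\Psi_k(y)\ge\Psi_{k^-}(y)$. The lemma follows. □

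**Proof of Proposition 1** Write $q_-=\eta/\bar\gamma$ and $q_+=\eta/\underline\gamma$.

*Necessity.* Take $\eta$ from the optimum. Let $q$ be the common value of $q_j$ on $\{a,\dots,b\}$, and put $K=qN_{a-1}-Q_{a-1}$. Since the $q_j$ are nondecreasing,
$$Q_k\ge qN_k-K\ \text{ for all }k,\qquad\text{with equality for } a-1\le k\le b. \tag{A.2}$$
Since $q_-\le q_j\le q_+$ and $Q_I=\Lambda_I$, $Q_k$ also dominates the other two terms in (4). Hence $Q_k\ge\widehat Q_k$, with equality for $k=0$, for $k=I$ and for $a-1\le k\le b$. This gives (A) and (B). It also gives $\widehat\Psi_k(y)\ge\Psi_k(y)$, with equality for $a-1\le k\le b$. Condition (C) now follows from Lemmas 1 and 2.

*Sufficiency.* Let $(\eta,q,K)$ satisfy (A)–(C). As $\widehat Q_k$ is a maximum of affine functions of $N_k$, (B) implies $\widehat Q_k=qN_k-K$ for all $a-1\le k\le b$. By (C) and continuity, there is $\delta>0$, with $\delta<y$ if $a>1$, such that
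$$\widehat\Psi_k(y')>\widehat\Psi_{a-1}(y')\quad\text{for }k<a-1,\ y'\in[y-\delta,y], \tag{A.3}$$
$$\widehat\Psi_k(y')>\widehat\Psi_b(y')\quad\text{for }k>b,\ y'\in[y,y+\delta]. \tag{A.4}$$
Put $\mu=I(q_+-q_-)/\delta$. Statements about the types below $a$ or above $b$ are ignored when there are none.

*Step 1: a fixed point.* Let $\mathcal Q$ be the set of nondecreasing vectors $\mathbf q\in[q_-,q_+]^I$ such that
$$q_a=\dots=q_b=q,\qquad Q_{a-1}=\widehat Q_{a-1},\qquad Q_I=\Lambda_I.$$
It is compact and convex. It is nonempty because it contains the vector of slopes $(\widehat Q_j-\widehat Q_{j-1})/n_j$.

Together with $\eta$, each $\mathbf q\in\mathcal Q$ defines numbers $\beta_k\ge0$ and functions $V_j$ and $\Psi_k$. These satisfy $\Psi_k=\widehat\Psi_k$ for $a-1\le k\le b$. Define $z(\mathbf q)$ in three pieces. Set $z_j=y$ for $a\le j\le b$. Let $(z_j)_{j<a}$ maximize $\sum_{j<a}V_j$ among nonnegative nondecreasing vectors, and define $(z_j)_{j>b}$ likewise. No order is imposed between the pieces.

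The maximizers are unique. They are uniformly bounded because $V_j'(y')\le n_j[\eta-q_-c_j'(y')]$. Hence $z(\mathbf q)$ is continuous.

Let $[t]_{l}^{l'}$ denote the point of $[l,l']$ nearest to $t$. Define
$$F_j(\mathbf q)=\begin{cases}[\mu z_j(\mathbf q)-s]_{q_-}^{q},& j<a,\\ q,& a\le j\le b,\\ [\mu z_j(\mathbf q)-s']_{q}^{q_+},& j>b,\end{cases}$$
where $s$ and $s'$ are chosen so that $\sum_{j<a}n_jF_j=\widehat Q_{a-1}$ and $\sum_{j>b}n_jF_j=\Lambda_I-\widehat Q_b$.

On each side, this vector is the orthogonal projection of $\mu z(\mathbf q)$ onto the intersection of a fixed box with a fixed hyperplane, for the inner product with weights $n_j$. That intersection is nonempty because $\mathcal Q$ is. So $F$ is well defined and continuous. It maps $\mathcal Q$ into itself, since $z(\mathbf q)$ is nondecreasing on each side. By Brouwer's theorem it has a fixed point $\mathbf q$. Write $z=z(\mathbf q)$.

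*Step 2: $z_{a-1}<y<z_{b+1}$.* Suppose that $z_{a-1}\ge y$. Fewer than $I$ of the incomes $z_j$, $j<a$, lie in $(y-\delta,y)$. So this interval has an open subinterval of length $\delta/I$ containing none of them. Take $y'$ in that subinterval, and let $k=\#\{j<a:z_j<y'\}$. Then $k<a-1$, and Lemma 2 gives $\Psi_k(y')\le\Psi_{a-1}(y')$.

If $k\ge1$, then $\mu(z_{k+1}-z_k)\ge q_+-q_-$. So either $q_j=q_-$ for all $j\le k$, or $q_j=q$ for all $k<j<a$. Accordingly $Q_k$ equals $q_-N_k$ or $qN_k-K$. In both cases $Q_k\le\widehat Q_k$, and this also holds if $k=0$. By (A.3),
$$\Psi_k(y')\ge\widehat\Psi_k(y')>\widehat\Psi_{a-1}(y')=\Psi_{a-1}(y'),$$
a contradiction.

Suppose next that $z_{b+1}\le y$. Take $y'$ in an open subinterval of $(y,y+\delta)$ of length $\delta/I$ that contains no $z_j$ with $j>b$. Then $k=b+\#\{j>b:z_j<y'\}$ exceeds $b$, and Lemma 2 gives $\Psi_k(y')\le\Psi_b(y')$.

If $k<I$, then as before either $q_j=q$ for all $b<j\le k$, or $q_j=q_+$ for all $j>k$. So $Q_k$ equals the second or the third term in (4). Hence $Q_k\le\widehat Q_k$, which also holds if $k=I$. Now (A.4) gives $\Psi_k(y')>\Psi_b(y')$, a contradiction.

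*Step 3: the utility function.* By Step 2, $z\in\mathcal Z$ and the types earning $y$ are exactly $a,\dots,b$. By (C) and Lemma 2, the constant vector $y$ maximizes $\sum_{a\le j\le b}V_j$ among nonnegative nondecreasing vectors. Each of the three pieces of $z$ thus solves its own problem, so $z$ maximizes $V$ on $\mathcal Z$. Moreover, by Step 2 and the form of $F$, $z_j=z_{j+1}$ implies $q_j=q_{j+1}$.

Put $w_1=c_1(z_1)$ and $w_{j+1}=w_j+c_{j+1}(z_{j+1})-c_{j+1}(z_j)$. The $w_j$ are nondecreasing, and $w_j=w_{j+1}$ implies $q_j=q_{j+1}$. So there is a nondecreasing $\mathcal C^\infty$ function $\pi:\mathbb R\to[1/\bar\gamma,1/\underline\gamma]$ with $\pi(w_j)=q_j/\eta$ for all $j$. Let
$$C(w)=C_0+\int_0^w\pi,\qquad x_j=C(w_j),\qquad u=C^{-1},$$
with $C_0$ chosen to balance the budget.

Then $u\in\mathcal U(\underline\gamma,\bar\gamma)$ is $\mathcal C^\infty$, and $(x,z)$ is a budget-balanced SMCL with $u'(x_j)=\eta/q_j$. Since $Q_I=\Lambda_I$, the definitions of Section 3.1 return the same $\eta$, $\mathbf q$ and $V$. By Lemma 1(ii), $(x,z)$ is the unique optimum. □

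In the next three proofs, given $\eta$, $q$, $K$ and $y$, let $\widetilde\beta_k=\Lambda_k-qN_k+K$. Let $\widetilde\Psi_k$ be the right side of (3) at $y$ with $\widetilde\beta_k$ in place of $\Lambda_k-Q_k$. When $\widetilde\Psi_I$ is needed, the grid is geometric and we set $\theta_{I+1}=r\theta_I$.

For an income class of an optimum, choose $q$ and $K$ as in (A.2), which holds for any $\Phi$. Then
$$\widetilde\Psi_k\ge\Psi_k(y),\qquad\text{with equality for } a-1\le k\le b. \tag{A.5}$$

**Proof of Proposition 2** Let $\{1,\dots,b\}$ be the lowest class at an optimum, with income $y>0$. Then $b<I$, $K=0$ and $0<q=q_1\le\bar g$. With $\varphi=\eta y^{1-\sigma}$,
$$\widetilde\Psi_k=y^{\sigma-1}N_k[\varphi-H_k(q)]\quad(1\le k<I),\qquad \Psi_I(y)=y^{\sigma-1}N_I(\varphi-\bar\kappa). \tag{A.6}$$
By Lemma 2, the minimum of $\Psi_k(y)$ is $\Psi_0=0$, and $b$ is the largest minimizer. By (A.5), the numbers in (A.6) are nonnegative, zero at $k=b$ and positive for $k>b$. Hence $b=b(q)$ and $M(q)=\varphi>\bar\kappa$. Since $q\le\bar g$, we have $b\ge b(\bar g)$. If $u$ is linear, $q=\bar g$.

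Conversely, let $q\in(0,\bar g]$ satisfy $M(q)>\bar\kappa$. Take $y=1$, $\eta=M(q)$, $K=0$ and $\bar\gamma=\eta/q$. Choose $\underline\gamma\le\bar\gamma$ so small that $\eta n_I/\underline\gamma\ge\Lambda_I$. Then $\widehat Q_k=qN_k$ for $k<I$ and $\widehat Q_I=\Lambda_I$, so $\widehat\Psi_k(1)$ is given by (A.6). Conditions (A)–(C) hold with $a=1$ and $b=b(q)$, and Proposition 1 applies. □

**Proof of Proposition 3** Suppose that $\{a,\dots,b\}$ is a bunch at income $y>0$, with $a\ge2$. We know that $b<I$. Put $\rho=r^{-\sigma}$ and $t_k=\eta/c_k'(y)$. Then $t_k$ is proportional to $\theta_k^\sigma$, $t_{k-1}=\rho t_k$ and $R_k'=(1-\rho)c_k'$. Define
$$e_k:=\frac{\widetilde\Psi_k-\widetilde\Psi_{k-1}}{c_k'(y)}=n_k(t_k-q)-(1-\rho)\widetilde\beta_k. \tag{A.7}$$

*Step 1: a sign pattern.* By Lemma 2 and (A.5), $a-1$ and $b$ are the smallest and largest minimizers of $\widetilde\Psi_k$. Thus
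$$e_{a-1}<0\le e_a,\qquad e_b\le0<e_{b+1}.$$
Since $\widetilde\beta_a=\beta_a\ge0$, we have $t_a\ge q$, and so $t_b>q$. Then $e_b\le0$ forces $\beta_b>0$, and (2) gives $\beta_{a-1}>0$.

Let $e_k^*$ be the right side of (A.7) with $t_k-q$ replaced by its positive part $(t_k-q)_+$. Then $e_k^*=e_k$ for $k\ge a$, and
$$e_{a-1}^*=\max\{e_{a-1},\,-(1-\rho)\beta_{a-1}\}<0.$$
For $a\le k\le b+1$, put
$$E_k:=\frac{e_k^*-e_{k-1}^*}{n_k}=t_k-q-\rho\,m_k(t_k-q/\rho)_+-(1-\rho)(g_k-q). \tag{A.8}$$
The sign pattern gives $E_a>0$, $E_{b+1}>0$, and $E_k\le0$ for some $a<k\le b$. We obtain a contradiction by showing that $E_k$ is concave in $t_k$.

*Step 2: $m_k(t_k-s)_+$ is convex in $t_k$ on $2\le k\le I$, for every $s\ge0$.* Fix three consecutive indices $k-1,k,k+1$. The second divided difference is a continuous piecewise affine function of $s$, with breakpoints $t_{k-1},t_k,t_{k+1}$.

- At $s=0$ it has the sign of $r^\sigma(m_{k+1}-m_k)-(m_k-m_{k-1})$.
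- At $s=t_{k-1}$ it has the sign of $m_{k+1}-m_k$.
- At $s=t_k$ it is positive, and for $s\ge t_{k+1}$ it is zero.

By (D), it is therefore nonnegative for all $s\ge0$.

*Step 3: $g_k$ is convex in $t_k$ on $a\le k\le b+1$.* For these types $U_k=u(x_a)-c_k(y)$. For $k=b+1$, this is the binding downward constraint. As $c_k(y)=\eta y/(\sigma t_k)$, $U_k$ is increasing and concave in $t_k$. By (W), both $\Phi'(U_k)$ and $\omega_k$ are nonnegative, nonincreasing and convex in $t_k$. So is their product $g_k$.

By Steps 2 and 3, (A.8) is concave in $t_k$. Hence $E_k\ge\min\{E_a,E_{b+1}\}>0$ for all $a\le k\le b+1$, contradicting Step 1. □

**Proof of Lemma 3** With $\Delta=\log r$,
$$D_k:=\log\frac{m_{k+1}}{m_k}=\int_{-\Delta}^{\Delta}(\Delta-|\tau|)\,\chi(\log\theta_k+\tau)\,d\tau .$$
Since $0\le\chi(s-\Delta)\le r^\sigma\chi(s)$, we have $0\le D_{k-1}\le r^\sigma D_k$. Hence
$$0\le m_k-m_{k-1}=m_k(1-e^{-D_{k-1}})\le r^\sigma m_kD_k\le r^\sigma m_k(e^{D_k}-1)=r^\sigma(m_{k+1}-m_k).\quad\square$$

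**Proof of Proposition 4** Inequality (5) is equivalent to $H_2(q_0)\le H_1(q_0)$. By definition, $H_1(q_0)\ge\bar\kappa$, with equality if $q_0>0$. Also $q_0<\bar g$, because
$$\bar\kappa\le\frac{\lambda_1}{N_I}(\kappa_1-\kappa_2)+\bar g\kappa_2<H_1(\bar g).$$

If (5) fails, then $H_2(q)>H_1(q)>\bar\kappa$ for $q$ slightly above $q_0$. So $b(q)\ge2$ and $M(q)>\bar\kappa$, and Proposition 2 provides a utility function with bunching.

Suppose that (5) holds. Form $\widetilde\Psi_k$ and $e_k$ with $y=1$, $\eta=H_1(q_0)$, $q=q_0$ and $K=0$. By (A.6), $\widetilde\Psi_0=\widetilde\Psi_1=0\le\widetilde\Psi_2$, so $e_1=0\le e_2$. Moreover,
$$\widetilde\Psi_I=N_I(\eta-\bar\kappa)+(\Lambda_I-q_0N_I)\kappa_{I+1}\ge0.$$
Since $\widetilde\beta_1=n_1(\omega_1-q_0)\ge0$, the equality $e_1=0$ gives $t_1\ge q_0$. Therefore $(e_k-e_{k-1})/n_k$ is given by (A.8), with $g_k=\omega_k$, for all $2\le k\le I$.

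By Step 2 of the proof of Proposition 3 and by (W), this sequence is concave in $t_k$. Its first term is nonnegative. So it is nonnegative up to some index and negative afterwards, and the same is then true of $e_k$. Hence $\widetilde\Psi_k$ is first nondecreasing and then decreasing, which gives $\widetilde\Psi_k\ge\min\{\widetilde\Psi_1,\widetilde\Psi_I\}=0$. By (A.6), $M(q_0)=H_1(q_0)$.

As $H_1$ has the largest slope, $b(q)=1$ for $q>q_0$. For $0<q\le q_0$, we have $M(q)\le M(q_0)=\bar\kappa$. By Proposition 2, type 1 is never bunched. By Proposition 3, no other type is. □

**Proof of Proposition 5** Set $\lambda=(1,0,\dots,0)$, so that $\beta_k=\sum_{j>k}n_jq_j$ for $k\ge1$. Replace $\eta y$ by $\eta h(y)$ in $V_i$.

At an optimum $U_1=0$, since otherwise all the $u(x_j)$ could be lowered by a common amount. The optimum is a SMCL: if the constraint of type $k+1$ towards type $k$ were slack, the $u(x_j)$ with $j>k$ could be lowered by a common amount. Among SMCLs with $U_1=0$, the derivative of $\eta\Pi$ in $z_i$ is $V_i'(z_i)$. So $z$ maximizes $V$ on $\mathcal Z$.

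Conversely, for any incentive-compatible menu with profit $\Pi'$, (A.1) becomes
$$U_1'+\eta\Pi'\le\Gamma+V(z').$$
Hence a SMCL with $U_1=0$ whose quantities maximize its associated $V$ is the unique optimum. Lemma 1 thus holds with $U_1=0$ in place of budget balance.

The $V_j$ remain strictly concave, and $V_j'(y')\le n_j[\eta h'(0)-q_jc_j'(y')]$. So the proofs of Lemma 2 and Proposition 1 apply with the stated change in (3). The allocation built in Step 3 of the proof of Proposition 1 has $U_1=0$, and $C_0$ is now arbitrary.

Finally, let $v$ be isoelastic. Quantities are positive because $V_j'(0)>0$. The argument excluding a bunch at the top and the proof of Proposition 3 apply with $\eta h'(y)$ in place of $\eta$. Here $g_k=0$ for $k\ge2$, so no condition on weights is needed. □
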